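\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\BF}{\mathcal{BF}_0}
\newcommand{\CBF}{\mathcal{CBF}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the critical time for an identity between\\ free and classical convolution semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuznetsov expressed the Laplace transform of a free regular convolution semigroup through a classical subordinator with completely monotone L\'evy density. We show that for any other driftless, unkilled subordinator the identity holds exactly from a critical time $t_*\in(0,\infty]$ onwards. Suppose that the L\'evy density $p$ is continuous on $[0,\infty)$ with $p(0)>0$. We prove that the identity at a single time forces $p$ to be a Bessel function times a two-sided Laplace transform, up to the first zero of the Bessel factor. This gives lower bounds for $t_*$. For instance, $p(x)=0$ implies $t_*\ge j^2/(4p(0)x^2)$, where $j$ is the first positive zero of $J_1$. We construct examples showing that the constants in these bounds are best possible. We also decide when $t_*$ is finite for the densities $x^{\gamma-1}P(x)$ with $P$ entire of exponential type.
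\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Y$ be a subordinator without drift or killing, and let $\nu^{*t}$ be the law of $Y_t$. Then $\E[e^{-zY_t}]=e^{-tf(z)}$, where
\begin{equation}\label{eq:f}
f(z)=\int_{(0,\infty)}(1-e^{-zx})\,\Pi(\dd x)
\end{equation}
and $\Pi$ is the L\'evy measure. The laws $\nu^{*t}$ belong to the Bondesson class when $\Pi$ has a completely monotone density. In that case $tf(-z)$ is the Voiculescu transform of a free regular measure $\mu_t$ for every $t>0$ (see \cite{AHS,Kuz}), and Kuznetsov \cite{Kuz} proved that
\begin{equation}\label{eq:identity}
\int_{[0,\infty)}e^{-wx}\mu_t(\dd x)=u_t(w):=\frac1w\int_0^w\nu^{*wt}[0,y]\,\dd y,\qquad w>0.
\end{equation}

The function $u_t$ is defined for every subordinator. The left side of \eqref{eq:identity} involves only one value of $t$, so it does not call for free infinite divisibility. We may therefore ask how far outside the Bondesson class the identity survives.

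It turns out that \eqref{eq:identity} holds precisely for $t\ge t_*(f)$, and that this critical time vanishes only on the Bondesson class. It is finite for many other subordinators, including some whose L\'evy density has infinitely many zeros. Our main result limits how small it can be. Suppose that $\Pi$ has a density $p$, continuous on $[0,\infty)$, and that \eqref{eq:identity} holds at time $t$. We show that $\sigma=\sqrt{tp(0)}$ is positive and that
\[
p(x)=p(0)\,\frac{J_1(2\sigma x)}{\sigma x}\int_\R e^{-xv}\lambda(\dd v),\qquad 0<x<\frac{j}{2\sigma},
\]
where $\lambda$ is a probability measure and $j=3.8317\ldots$ is the first positive zero of the Bessel function $J_1$. As a consequence, each zero of $p$, and each point where $(\ln p)''<0$, gives an explicit lower bound for $t_*(f)$. We construct subordinators that attain these bounds in the limit.

The earlier results on this type of complete monotonicity that we know assume completely monotone jumps. By Tak\'acs' formula \cite{Tak}, $u_t(w)$ is the probability that an initially empty dam, with input $Y_{t\,\cdot}$ and unit release rate, is empty at time $w$. For finite $\Pi$ this is an M/G/1 queue with arrival rate proportional to $t$, and Keilson \cite{Kei} showed that completely monotone service times give completely monotone busy periods. The corresponding result for spectrally negative L\'evy processes is \cite[Proposition 1]{BKKK}, and Kwa\'snicki \cite{Kwa} treats jumps of both signs. On the free side, Bercovici and Voiculescu \cite{BV95} found that small analytic perturbations of the semicircular $R$-transform are again $R$-transforms. Our upper bounds for $t_*$ adapt their idea. The lower bounds come from a different argument, a maximum principle for Voiculescu transforms at fixed variance.

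The rest of this section collects background and defines the critical time. Section \ref{sec:results} contains the main results and their proofs. Section \ref{sec:examples} gives examples, including one in which $t_*$ is computed exactly.

\subsection{Complete Bernstein functions and Kendall's identity}\label{sec:CBF}

We write $\HH$ for the open upper half-plane and $\BF$ for the set of functions \eqref{eq:f} with $\Pi\ne0$ and $\int\min(1,x)\Pi(\dd x)<\infty$. Such a function is analytic for $\re z>0$ and continuous for $\re z\ge0$. Moreover, $f(z)/z\to0$ as $z\to\infty$ in the closed right half-plane.

The class $\CBF$ of complete Bernstein functions consists of the functions
\begin{equation}\label{eq:CBF}
h(q)=a_0+a_1q+\int_{(0,\infty)}\frac{q}{q+x}\,\varsigma(\dd x),\qquad q>0,
\end{equation}
where $a_0,a_1\ge0$ and $\int(1+x)^{-1}\varsigma(\dd x)<\infty$. We use the following facts from \cite[Chapters 6 and 7]{SSV}. The class is closed under pointwise limits. A function $f\in\BF$ belongs to it if and only if $\Pi$ has a completely monotone density. For a positive function $h$ on $(0,\infty)$, each of the next two conditions is equivalent to $h\in\CBF$:
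\begin{itemize}
\item $h$ has an analytic continuation to $\HH$ with $\im h\ge0$;
\item $1/h(q)=a+\int_{[0,\infty)}(q+x)^{-1}\mu(\dd x)$ for some $a\ge0$ and some measure $\mu$.
\end{itemize}

For $f\in\BF$ and $t,q>0$, let $\psi_t(q)$ be the unique positive solution of $z-tf(z)=q$, and put
\begin{equation}\label{eq:h}
h_t(q)=\psi_t(q)-q=tf(\psi_t(q)).
\end{equation}
Then $\psi_t(q)/q\to1$ as $q\to\infty$. The passage times $\tau_y=\inf\{w:w-Y_{tw}>y\}$ satisfy $\E[e^{-q\tau_y}]=e^{-y\psi_t(q)}$, see \cite[Theorem 3.12]{Kyp}. In particular $\psi_t$ is a Bernstein function, so it is analytic for $\re q>0$. Kendall's identity \cite{Ken}, \cite[Exercise 6.10]{Kyp} states that
\[
\PP(\tau_y\in\dd w)\,\dd y=\frac yw\,\PP(w-Y_{tw}\in\dd y)\,\dd w,\qquad y,w>0.
\]
Note that $u_t(w)=\E[(1-Y_{tw}/w)_+]$, which is bounded and continuous in $w$. Multiplying Kendall's identity by $e^{-qw}$ and integrating, we obtain
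\begin{equation}\label{eq:K}
\int_0^\infty e^{-qw}u_t(w)\,\dd w=\frac1{\psi_t(q)},\qquad q>0.
\end{equation}
This computation is the one in \cite{Kuz}, and it is valid for every $f\in\BF$.

\subsection{The critical time}\label{sec:critical}

For a finite measure $\mu$ on $\R$ let $G_\mu(z)=\int(z-x)^{-1}\mu(\dd x)$. If $\mu$ is a probability measure, then $F_\mu=1/G_\mu$ satisfies $F_\mu(z)/z\to1$ as $z\to\infty$ non-tangentially. By Rouch\'e's theorem, for large $y$ the equation $F_\mu(\omega)=\ii y$ has exactly one solution in the disc
\[
D_y=\{\omega:|\omega-\ii y|<y/2\}.
\]
The Voiculescu transform is given by $\phi_\mu(\ii y)=\omega-\ii y$. It satisfies $\phi_{\mu\boxplus\mu'}=\phi_\mu+\phi_{\mu'}$, see \cite{BV93}. For every real $s\ge1$, the function $s\phi_\mu$ is again the Voiculescu transform of a probability measure \cite{NS,BB}.

\begin{definition}
For $f\in\BF$, let $T(f)$ be the set of $t>0$ for which $u_t$ is completely monotone. The \emph{critical time} of $f$ is $t_*(f)=\inf T(f)$, with $\inf\emptyset=\infty$.
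\end{definition}

If $t\notin T(f)$, no positive measure can stand on the left side of \eqref{eq:identity}. If $t\in T(f)$, the identity holds with its original meaning, as we now check.

\begin{proposition}\label{prop:T}
For $f\in\BF$ and $t>0$ the following are equivalent:
\begin{itemize}
\item[(i)] $t\in T(f)$;
\item[(ii)] $\psi_t\in\CBF$;
\item[(iii)] some probability measure $\mu_t$ on $\R$ satisfies $\phi_{\mu_t}(\ii y)=tf(-\ii y)$ for all large $y$.
\end{itemize}
In this case $\mu_t$ is supported on $[0,\infty)$, identity \eqref{eq:identity} holds, $F_{\mu_t}(-q)=-\psi_t(q)$ and $h_t\in\CBF$. Moreover, $T(f)=\{t>0:t\ge t_*(f)\}$, and $t_*(f)=0$ if and only if $f\in\CBF$.
\end{proposition}

\begin{proof}
By \eqref{eq:K} and Bernstein's theorem, (i) means that
\begin{equation}\label{eq:Stieltjes}
\frac1{\psi_t(q)}=\int_{[0,\infty)}\frac{\mu_t(\dd x)}{q+x},\qquad q>0,
\end{equation}
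for some measure $\mu_t$, which then satisfies \eqref{eq:identity}. This is equivalent to (ii). Since $\psi_t(q)/q\to1$, the measure $\mu_t$ has mass one and the linear coefficient of $\psi_t$ in \eqref{eq:CBF} equals one. Hence $h_t\in\CBF$.

Put $H(z)=z+tf(-z)$ for $\re z\le0$, so that $H(z)/z\to1$ at infinity. If \eqref{eq:Stieltjes} holds, then $G_{\mu_t}(H(z))=1/z$ for large negative $z$. By analytic continuation this holds for all large $z$ with $\re z\le0$, which gives (iii).

Conversely, assume (iii). For large $M$, the function $G_{\mu_t}(H(z))-1/z$ is analytic in $\{|z|>M,\ \pi/2<\arg z<3\pi/4\}$. It extends continuously by zero to the imaginary axis, so it vanishes identically. Let $U$ be the Laplace transform of $u_t$. By \eqref{eq:K}, $-U(-H(z))=1/z$ for large negative $z$, and hence for large $z$ with $|\arg(-z)|<3\pi/8$. The two regions overlap. Thus $G_{\mu_t}(\omega)=-U(-\omega)$ on an open set, and so in the whole second quadrant. Stieltjes inversion gives $\mu_t(-\infty,0)=0$, and \eqref{eq:Stieltjes} follows.

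By (iii), $t\in T(f)$ implies $st\in T(f)$ for all $s\ge1$. By (ii) and the continuity of $\psi_t(q)$ in $t$, the set $T(f)$ is closed in $(0,\infty)$. If $f\in\CBF$, then $t_*(f)=0$ by Kuznetsov's theorem. If $t_*(f)=0$, then \eqref{eq:h} gives $f=\lim_{t\to0}h_t/t\in\CBF$.
\end{proof}

To show that a given $t$ belongs to $T(f)$ we use a variant of the argument in \cite{BV95}.

\begin{lemma}\label{lem:criterion}
Let $f\in\BF$, $z_0\in\R$, $R>0$ and $\Omega=\{z\in\HH:|z-z_0|>R\}$. Suppose that $f$ continues analytically from large positive $z$ to $\Omega$, is continuous on $\overline\Omega$, and satisfies $f(z)=o(z)$ there. If $t>0$ and $t\im f(z)\ge\im z$ on $\partial\Omega$, then $t\in T(f)$.
\end{lemma}

\begin{proof}
The function $K(z)=z-tf(z)$ has $\im K\le0$ on $\partial\Omega$ and $K(z)\sim z$ at infinity. So it maps $\Omega\cap K^{-1}(\HH)$ properly to $\HH$, and all points of $\HH$ have the same number of preimages, counted with multiplicity. For large $y$ every preimage of $\ii y$ lies in $D_y$, where there is exactly one by Rouch\'e's theorem. Hence $K$ has an analytic inverse $\HH\to\Omega$. For $q\in\HH$ close to a large positive number we have $\psi_t(q)\in\Omega$ and $K(\psi_t(q))=q$. The inverse therefore continues $\psi_t$, and $\psi_t\in\CBF$.
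\end{proof}

\subsection{Two-point laws and a Bessel function}\label{sec:Bessel}

Let $S$ have the semicircle law on $[-2,2]$, and let $j=j_1<j_2<\cdots$ be the positive zeros of $J_1$. We need the classical formulas
\begin{align}
B(x)&:=\frac{J_1(2x)}{x}=\E[e^{-\ii xS}]=\prod_{k\ge1}\Big(1-\frac{4x^2}{j_k^2}\Big),\label{eq:B}\\
b(z)&:=\E\Big[\frac1{z+\ii S}\Big]=\frac{\sqrt{z^2+4}-z}{2},\qquad z\notin[-2\ii,2\ii].\label{eq:b}
\end{align}
The function $b$ is odd and satisfies $b(z)=1/(z+b(z))$. For $\re z>0$ it is the Laplace transform of $B$. The two-point laws with mean zero and variance one are those with $F_\mu(z)=z-1/(z-v)$ for some $v\in\R$. Their Voiculescu transforms are $b(z-v)$.

We also put
\[
\Lambda(s)=-s^2(\ln B)''(s)=\sum_{k\ge1}\Big[\frac{4s^2}{(j_k-2s)^2}+\frac{4s^2}{(j_k+2s)^2}\Big].
\]
This is a strictly increasing bijection from $(0,j/2)$ onto $(0,\infty)$.

\section{Results}\label{sec:results}

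Our main theorem describes what remains of complete monotonicity when \eqref{eq:identity} is known at one time only.

\begin{theorem}\label{thm:main}
Let $f\in\BF$, and suppose that $c=\lim_{x\to0+}\Pi(0,x]/x$ exists and is finite. Let $t\in T(f)$ and $\sigma=\sqrt{ct}$. Then $c>0$, and $\Pi$ has a density $p$ that is analytic for $\re x>0$ and continuous for $\re x\ge0$. Moreover, there is a probability measure $\lambda$ on $\R$ such that
\begin{equation}\label{eq:main}
p(x)=c\,B(\sigma x)\int_\R e^{-xv}\lambda(\dd v),\qquad 0\le x<\frac{j}{2\sigma}.
\end{equation}
\end{theorem}

The measure $\lambda$ is supplied by the following lemma.

\begin{lemma}\label{lem:key}
For every probability measure $\rho$ on $\R$ there is a probability measure $\lambda$ on $\R$ with the following property. For all $y\ge4$, the unique solution $\omega\in D_y$ of
\begin{equation}\label{eq:omega}
\omega-G_\rho(\omega)=\ii y
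\end{equation}
is $\omega=\ii y+\int_\R b(\ii y-v)\lambda(\dd v)$.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the set of sub-probability measures on $\R$, which is compact in the vague topology. For $\rho\in\mathcal M$ and $y\ge4$ we have $|G_\rho|\le2/y<y/2$ on $\overline{D_y}$. So \eqref{eq:omega} has exactly one solution in $D_y$, and it is simple. Write it as $\ii y+g_\rho(y)$. By Hurwitz's theorem, $g_\rho(y)$ is continuous in $\rho$. Since $g_\rho(y)=G_\rho(\omega)$, we have
\begin{equation}\label{eq:gbounds}
|g_\rho(y)|\le2/y,\qquad \lim_{y\to\infty}\ii y\,g_\rho(y)=\rho(\R).
\end{equation}
The set $\mathcal E=\{0\}\cup\{\delta_v:v\in\R\}$ is compact, and $g_0=0$, $g_{\delta_v}(y)=b(\ii y-v)$.

Consider a functional $L(g)=\re\sum_{i=1}^N\alpha_ig(y_i)$ with $\alpha_i\in\mathbb C$ and $y_i\ge4$. We claim that
\begin{equation}\label{eq:max}
L(g_\rho)\le\max_{e\in\mathcal E}L(g_e),\qquad\rho\in\mathcal M.
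\end{equation}
By density it suffices to prove this on each compact set $\mathcal M_n\subset\mathcal M$ of measures carried by at most $n$ points. Fix $\varepsilon>0$, and let $\rho$ maximize
\[
\Phi(\rho)=L(g_\rho)+\varepsilon|g_\rho(4)|^2
\]
over $\mathcal M_n$. We show that $\rho\in\mathcal E$. Then \eqref{eq:max} follows on letting $\varepsilon\to0$.

Suppose that $\rho\notin\mathcal E$. Write $\rho=\sum_{i=1}^km_i\delta_{x_i}$ with $m_i>0$ and distinct $x_i$. Either $k\ge2$, or $k=1$ and $m_1<1$. In these two cases put, respectively,
\[
r(\omega)=\frac1{(\omega-x_1)(\omega-x_2)}\qquad\text{or}\qquad r(\omega)=\frac1{\omega-x_1}.
\]
Let $c_i$ be the residue of $r$ at $x_i$, so that $c_i=0$ for $i>2$. Put $F(\omega)=\omega-G_\rho(\omega)$ and
\[
\eta_0=r,\qquad\eta_l(\omega)=\frac{\sqrt{m_l}\,r(\omega)}{\omega-x_l},\quad 1\le l\le k.
\]
Since $F'(\omega)=1+\sum_im_i(\omega-x_i)^{-2}$, we have
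\begin{equation}\label{eq:squares}
\sum_{l=0}^k\eta_l^2=r^2F'.
\end{equation}

We now deform $\rho$ along curves on which the masses and positions are polynomials of degree at most two in a real parameter. Dots denote derivatives in this parameter at zero. The Cauchy transform $G$ along such a curve satisfies
\begin{align*}
\dot G&=\sum_{i=1}^k\Big[\frac{\dot m_i}{\omega-x_i}+\frac{m_i\dot x_i}{(\omega-x_i)^2}\Big],\\
\ddot G&=\sum_{i=1}^k\Big[\frac{\ddot m_i}{\omega-x_i}+\frac{m_i\ddot x_i+2\dot m_i\dot x_i}{(\omega-x_i)^2}+\frac{2m_i\dot x_i^2}{(\omega-x_i)^3}\Big].
\end{align*}
Each $\eta_l$ is a real rational function that vanishes at infinity and has poles, of order at most two, only at the $x_i$. We can therefore choose the velocities of $k+1$ curves, indexed by $l=0,\dots,k$, so that $\dot G_l=\eta_l$. On curve $l$ we then have $\dot x_i=0$ for $i\ne l$, and $m_l\dot x_l^2=c_l^2$ if $l\ge1$. The third-order terms of $\sum_l\ddot G_l$ are thus $\sum_i2c_i^2(\omega-x_i)^{-3}$. These are also the third-order terms of $-(r^2)'$. We give the curves $l\ge1$ zero acceleration, and we choose the accelerations $\ddot m_i,\ddot x_i$ of curve $0$ to match the remaining terms. Then
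\begin{equation}\label{eq:accel}
\sum_{l=0}^k\ddot G_l=-(r^2)'.
\end{equation}

All these curves stay in $\mathcal M_n$ for small values of the parameter, of either sign. For $k=1$ this holds because $m_1<1$. For $k\ge2$, the functions $\eta_l$ and $(r^2)'$ are $O(\omega^{-2})$ at infinity. Comparing coefficients of $1/\omega$ gives $\sum_i\dot m_i=\sum_i\ddot m_i=0$ on each curve, so the total mass is constant.

The simple root $\omega$ of \eqref{eq:omega} varies smoothly along each curve. Differentiating \eqref{eq:omega} twice, we find
\[
F'\dot\omega=\dot G,\qquad
F'\ddot\omega=\ddot G+2\dot G'\dot\omega-F''\dot\omega^2=\ddot G+\Big(\frac{\dot G^2}{F'}\Big)'.
\]
By \eqref{eq:squares} and \eqref{eq:accel}, it follows that $\sum_l\ddot\omega_l=0$ for every $y\ge4$. Hence
\[
\sum_{l=0}^k\ddot\Phi_l=2\varepsilon\sum_{l=0}^k|\dot\omega_l|^2\Big|_{y=4}.
\]
This is positive, because $\dot\omega_0=r(\omega)/F'(\omega)\ne0$. At a maximum, however, every $\ddot\Phi_l\le0$. This contradiction proves \eqref{eq:max}.

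The functions $\int_{\mathcal E}g_e\,\lambda(\dd e)$, with $\lambda$ a probability measure on $\mathcal E$, form a compact convex subset of $\mathbb C^{[4,\infty)}$ in the product topology. The continuous real-linear functionals on this space are the functionals $L$ above. By \eqref{eq:max} and the Hahn--Banach theorem, every $g_\rho$ belongs to this subset. Finally, if $\rho(\R)=1$, then \eqref{eq:gbounds} and dominated convergence show that $\lambda$ gives no mass to the zero measure.
\end{proof}

\begin{remark}
The functions $\omega-G_\rho(\omega)$ with $\rho(\R)=1$ are the reciprocal Cauchy transforms of the laws with mean zero and variance one \cite{Maa}. So Lemma \ref{lem:key} writes the Voiculescu transform of such a law as an average over two-point laws \emph{of the same variance}. Keeping the variance fixed is what produces a single Bessel factor in \eqref{eq:main}. Other representations beyond free infinite divisibility include the signed L\'evy--Khintchine formulas of \cite{HMSU} and Hein\"avaara's representation of combinations of free cumulants by a positive planar density \cite{Hei}. We use neither.
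\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replacing $f$ by $tf$, we may assume that $t=1$, and we drop the index $t$. The mass $m=\Pi(0,\infty)$ is finite. Put
\[
k(z)=m-f(z)=\int e^{-zx}\Pi(\dd x),
\]
so that $zk(z)\to c$ as $z\to+\infty$. By Proposition \ref{prop:T}, $h=f\circ\psi$ is a complete Bernstein function, and its limit at infinity is $m$. Thus \eqref{eq:CBF} gives
\begin{equation}\label{eq:rho0}
k(\psi(q))=m-h(q)=\int_{(0,\infty)}\frac{\rho_0(\dd x)}{q+x},\qquad\rho_0(\dd x)=x\,\varsigma(\dd x).
\end{equation}
Multiplying by $q$ and letting $q\to\infty$, we see that $\rho_0$ has mass $c$. Since $k>0$, we have $c>0$.

The substitution $f(z)\mapsto f(\sigma z)/\sigma$ replaces $\psi(q)$ by $\psi(\sigma q)/\sigma$, the constant $c$ by $c/\sigma^2$, and a density $p(x)$ by $\sigma^{-2}p(x/\sigma)$. We may therefore also assume that $c=\sigma=1$.

Let $\rho$ be the image of $\rho_0$ under $x\mapsto x-m$. It is a probability measure on $[-m,\infty)$. From $F_\mu(-q)=-q-h(q)$ and \eqref{eq:rho0} we get $F_\mu(\omega+m)=\omega-G_\rho(\omega)$. Since $\phi_\mu(\ii y)=m-k(-\ii y)$, Lemma \ref{lem:key} gives a probability measure $\lambda$ such that
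\begin{equation}\label{eq:kb}
-k(-\ii y)=\int_\R b(\ii y-v)\lambda(\dd v)\qquad\text{for all large }y.
\end{equation}

Next we construct the density. Let $\beta(x)=\int e^{-xv}\rho(\dd v)$, and let $\hat\beta$ be the Laplace transform of $\beta$. For large $z>0$, taking $q=z-m+k(z)$ in \eqref{eq:rho0} gives $k(z)=\hat\beta(z+k(z))$. For such $z$ we have $k(z)<1$, and $|\hat\beta|<1$ on the closed unit disc centred at $z$. Lagrange's inversion theorem gives
\[
k(z)=\sum_{n\ge1}\frac1{n!}\frac{\dd^{n-1}}{\dd z^{n-1}}\hat\beta(z)^n.
\]
Accordingly we define
\[
p(x)=\sum_{n\ge1}\frac{(-x)^{n-1}}{n!}\,\beta^{*n}(x),\qquad\re x\ge0,
\]
where the convolutions are taken along the segment $[0,x]$. Each $\beta^{*n}$ is analytic for $\re x>0$, continuous for $\re x\ge0$, and bounded in modulus by $e^{m|x|}|x|^{n-1}/(n-1)!$. Hence $p$ has the same regularity, and
\begin{equation}\label{eq:growth}
|p(x)|\le e^{(m+2)|x|}.
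\end{equation}
Termwise integration shows that the Laplace transform of $p$ equals $k(z)$ for large $z$. So $p$ is a density of $\Pi$.

By \eqref{eq:growth}, we may rotate the path of integration when $\re z$ and $-\im z$ both exceed $m+2$. This gives $k(z)=\ii\int_0^\infty e^{-\ii z\xi}p(\ii\xi)\dd\xi$. By analytic continuation and continuity, the formula remains true at $z=-\ii y$ for $y>m+2$. On the other hand, \eqref{eq:B} and \eqref{eq:b} give
\[
b(\ii y-v)=-\ii\int_0^\infty e^{-y\xi}e^{-\ii\xi v}B(\ii\xi)\,\dd\xi,\qquad y>2.
\]
Inserting both formulas into \eqref{eq:kb} and using uniqueness of the Laplace transform, we obtain
\begin{equation}\label{eq:axis}
p(\ii\xi)=B(\ii\xi)\int_\R e^{-\ii\xi v}\lambda(\dd v)
\end{equation}
for $\xi\ge0$. By conjugation this holds for all real $\xi$.

It remains to pass from the imaginary axis to the real one. This is a standard argument for analytic characteristic functions, which we include. The function $Q=p/B$ is analytic in the strip $0<\re x<j/2$ and continuous up to $\re x=0$. The product in \eqref{eq:B} shows that $|B(x)|\ge B(\re x)$ there. So $Q$ grows at most exponentially in each strip $0\le\re x\le s$ with $s<j/2$. By \eqref{eq:axis}, the convolution of $\lambda$ with the standard normal law has density
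\[
\ell(v)=\frac1{2\pi\ii}\int_{\ii\R}e^{xv+x^2/2}Q(x)\,\dd x.
\]
Moving the contour to $\re x=s$ gives $\ell(v)\le C_se^{sv}$ for every $s\in(0,j/2)$. Therefore
\[
\int_\R e^{-xv}\lambda(\dd v)=e^{-x^2/2}\int_\R e^{-xv}\ell(v)\,\dd v<\infty,\qquad0\le x<j/2.
\]
The Laplace transform of $\lambda$ is thus analytic in the strip and continuous up to the imaginary axis, where it agrees with $Q$. The two functions coincide, which proves \eqref{eq:main}.
\end{proof}

A nonzero completely monotone function is positive and log-convex. If either property fails at a single point, the critical time is bounded from below.

\begin{corollary}\label{cor:bounds}
Let $f\in\BF$ have a L\'evy density $p$ that is continuous on $[0,\infty)$, with $p(0)>0$. Let $x>0$.
\begin{itemize}
\item[(a)] If $p(x)=0$, then $\displaystyle t_*(f)\ge\frac{j^2}{4p(0)x^2}$.
\item[(b)] Suppose that $p$ is positive and twice differentiable near $x$, with $(\ln p)''(x)<0$. Define $s\in(0,j/2)$ by $\Lambda(s)=-x^2(\ln p)''(x)$. Then $\displaystyle t_*(f)\ge\frac{s^2}{p(0)x^2}$.
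\end{itemize}
\end{corollary}

\begin{proof}
Let $t\in T(f)$ and $\sigma=\sqrt{tp(0)}$. If $\sigma x\ge j/2$, then $t$ satisfies the stated bound in either case. Otherwise \eqref{eq:main} holds near $x$, so $p(x)>0$ and case (a) is excluded. Since the Laplace transform of $\lambda$ is log-convex, we also get $-x^2(\ln p)''(x)\le\Lambda(\sigma x)$. In case (b) this means that $s\le\sigma x$.
\end{proof}

The function $B$ changes sign, so it is not itself a L\'evy density. Nevertheless, after exponential tilting, L\'evy densities with $t_*\le1$ can follow it all the way to its first zero.

\begin{theorem}\label{thm:sharp}
For $A>0$ put
\[
\varepsilon_A=\max_{x\ge0}\big(-e^{-Ax}B(x)\big),\qquad p_A(x)=e^{-x}\big(e^{-Ax}B(x)+\varepsilon_A\big).
\]
Then $p_A$ is the L\'evy density of a function $f_A\in\BF$ with $0<t_*(f_A)\le1$. As $A\to\infty$,
\[
e^{(A+1)x}p_A(x)\to B(x)
\]
locally uniformly on $[0,j/2)$ together with all derivatives, and $p_A$ has a zero $x_A\to j/2$.

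Consequently, the constant $j^2/4$ in Corollary \ref{cor:bounds}(a) is best possible. So is the constant $s^2$ in Corollary \ref{cor:bounds}(b), for every $s\in(0,j/2)$.
\end{theorem}

\begin{proof}
We have $|B|\le1$ on $\R$ and $B\ge0$ on $[0,j/2]$, while $B<0$ immediately to the right of $j/2$. So $\varepsilon_A$ is positive and is attained at some $x_A>j/2$. The function $p_A$ is nonnegative and integrable, and it vanishes at $x_A$. For any fixed $x$ slightly larger than $j/2$,
\[
e^{-Ax}|B(x)|\le\varepsilon_A\le e^{-Ax_A}\le e^{-Aj/2}.
\]
This gives $x_A\to j/2$. It also gives the stated convergence, since $e^{(A+1)x}p_A(x)=B(x)+\varepsilon_Ae^{Ax}$.

With $m=\int_0^\infty p_A(x)\dd x$, we have $f_A(z)=m-b(z+A+1)-\varepsilon_A/(z+1)$. As $b$ is odd,
\[
f_A(-z)=(m-\varepsilon_A)+b(z-A-1)+\frac{\varepsilon_Az}{z-1}.
\]
The three terms are the Voiculescu transforms of a point mass, a two-point law and a Marchenko--Pastur law (for the last, see \cite[Example 3]{Kuz}). Their free convolution satisfies Proposition \ref{prop:T}(iii) with $t=1$, so $t_*(f_A)\le1$. Corollary \ref{cor:bounds}(a) gives $t_*(f_A)>0$.

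Since $p_A(0)\to1$, we obtain $\limsup_{A\to\infty}p_A(0)x_A^2t_*(f_A)\le j^2/4$. This proves that (a) is sharp. Now fix $s\in(0,j/2)$. The functions $-x^2(\ln p_A)''(x)$ converge locally uniformly to the strictly increasing function $\Lambda$. For large $A$ they therefore take the value $\Lambda(s)$ at points $s_A\to s$. Then $\limsup_{A\to\infty}p_A(0)s_A^2t_*(f_A)\le s^2$, which proves that (b) is sharp.
\end{proof}

Our last result concerns finiteness of the critical time. It also covers infinite L\'evy measures.

\begin{theorem}\label{thm:finite}
Let $f\in\BF$.
\begin{itemize}
\item[(a)] If $t_*(f)<\infty$, then $\Pi$ has a density $p$ that is analytic for $\re x>0$. In each sector $|\arg x|\le\theta<\pi/2$ it satisfies $|x^3p(x)|\le Ce^{C|x|}$ for some $C=C(\theta)$.
\item[(b)] Suppose that $\Pi$ has the density $x^{\gamma-1}P(x)$, where $\gamma>-1$ and $P$ is an entire function of exponential type with $P(0)>0$. Then $t_*(f)<\infty$ if and only if $\gamma\le1$.
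\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $t\in T(f)$ and a small $\delta>0$. The function $h_t\in\CBF$ has no linear term, so $h_t(q)/q\to0$ at infinity in the sector $|\arg q|\le\pi-\delta$. Let $z$ be large with $|\arg z|<\pi-2\delta$. By Rouch\'e's theorem, the equation $q+h_t(q)=z$ has a unique solution with $|q-z|<|z|\sin\delta$. This solution is analytic in $z$ and equals $z-tf(z)$ for positive $z$. So $f$ continues to this region with $f(z)=O(z)$. Cauchy's estimates give $f'''(z)=O(z^{-2})$ in the sector $\Sigma=\{R+\zeta:|\arg\zeta|\le\pi-3\delta\}$, for $R$ large enough.

Now $f'''$ is the Laplace transform of $x^3\Pi(\dd x)$, and it is integrable on the line $\re z=R$. By Fourier inversion and a deformation of the contour, $\Pi$ has a density given by
\[
x^3p(x)=\frac1{2\pi\ii}\int_{\partial\Sigma}e^{xz}f'''(z)\,\dd z,\qquad x>0.
\]
On $\partial\Sigma$ we have $|e^{xz}|\le e^{R|x|}$ whenever $|\arg x|\le\pi/2-3\delta$. Since $\delta$ is arbitrary, (a) follows.

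(b) If $\gamma>1$, then $\Pi(0,x]/x\to0$, and Theorem \ref{thm:main} shows that $T(f)$ is empty. Let $\gamma\le1$ and write $P(x)=\sum_na_nx^n$. For large positive $z$,
\[
f'(z)=\sum_{n\ge0}d_nz^{-\gamma-n-1},\qquad d_n=a_n\Gamma(\gamma+n+1).
\]
The numbers $d_n$ are real and grow at most geometrically, and $d_0>0$. For large $R$ the series continues $f$ to $\{|z|\ge R,\ 0\le\arg z\le\pi\}$, with $f(z)=o(z)$. Integrating along circular arcs, we find
\[
\im f(re^{\ii\theta})=\sum_{n\ge0}d_nr^{-\gamma-n}s_n(\theta),\qquad s_n(\theta)=\int_0^\theta\cos((\gamma+n)\varphi)\,\dd\varphi.
\]
On $[0,\pi]$ we have $s_0(\theta)\ge\sin\theta$. If $|\gamma|<1$, then $|s_n(\theta)|\le\theta\le C_\gamma s_0(\theta)$. If $\gamma=1$, then $|s_n(\theta)|\le\sin\theta=s_0(\theta)$. In both cases, after increasing $R$,
\[
\im f(re^{\ii\theta})\ge\tfrac12d_0r^{-\gamma}\sin\theta,\qquad r\ge R,\quad0\le\theta\le\pi.
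\]
Lemma \ref{lem:criterion} now applies with $z_0=0$ and $t=2R^{1+\gamma}/d_0$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection*{Example 1}

Let $p(x)=(c+x)e^{-ax}$ with $a,c>0$. This density is strictly log-concave, so it is not completely monotone. We show that
\[
t_*(f)=27/c^3.
\]
With $\zeta=z+a$, we have $f(z)=m-c/\zeta-1/\zeta^2$ for a constant $m$. On the half-circle $|\zeta|=3/c$, $\im\zeta>0$,
\[
\frac{\im f(z)}{\im z}=\frac{c}{|\zeta|^2}+\frac{2\re\zeta}{|\zeta|^4}\ge\frac{c^3}{27}.
\]
Since $f$ is real on the real axis away from its pole, Lemma \ref{lem:criterion} gives $t_*(f)\le27/c^3$.

Now let $t<27/c^3$ and $K(z)=z-tf(z)$. At $\zeta=-s<0$ we have $K'=1-t(c/s^2-2/s^3)>0$. So $K$ maps $(-\infty,-a)$ onto $\R$ and has a real-analytic inverse $V$ there. Suppose that $\psi_t\in\CBF$. For large $q\in\HH$, $\psi_t(q)$ is the branch of $K^{-1}$ that tends to infinity, and this branch agrees with $V$ near $-\infty$. Continuing along the upper side of the real axis gives $\psi_t(q)=V(q)<0$ for $q>0$, a contradiction.

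In free terms, this threshold is the known condition $27\kappa_3^2\le\kappa_2^3$ for a law whose free cumulants vanish beyond the third \cite{CG}. For $c=1$ and $t=27$, the associated M/G/1 queue has load $27(a+2)/a^3$. When $a>6$ it is therefore a stable queue with a strictly log-concave service density and a completely monotone emptiness probability.

\subsection*{Example 2}

Let $f\in\BF$ be rational, as happens for compound Poisson processes with phase-type jumps. Then $p$ is an exponential polynomial. By Theorem \ref{thm:finite}(b), $t_*(f)<\infty$ if and only if $p(0)>0$.

In particular, $t_*(f)$ is finite when $p(x)=e^{-ax}\sum_{n=0}^Na_nx^n$ with $a>0$, $a_0>0$ and all $a_n\ge0$. These mixtures of Erlang densities are weakly dense among the finite measures on $(0,\infty)$. So every $f\in\BF$ is a pointwise limit of exponents for which \eqref{eq:identity} holds on a half-line of times. This differs from $\CBF$, which is closed under pointwise limits.

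\subsection*{Example 3}

Take $p(x)=x^{-1-\alpha}\cos^2x$ with $0<\alpha<1$. This L\'evy measure is infinite, and its density has infinitely many zeros. By Theorem \ref{thm:finite}(b), identity \eqref{eq:identity} still holds for all large $t$.

\subsection*{Example 4}

For several familiar subordinators the identity fails at every time. Theorem \ref{thm:finite}(a) excludes the Poisson process and every nonzero L\'evy measure with bounded support. It also excludes $p(x)=e^{-x^2}$, whose modulus is $e^{|x|^2/2}$ on the ray $\arg x=\pi/3$.

The density $p(x)=1/(1+x^2)$ satisfies the conclusion of Theorem \ref{thm:finite}(a). It is unbounded near $x=\ii$, however, so $t_*(f)=\infty$ by Theorem \ref{thm:main}. Thus the necessary condition in Theorem \ref{thm:finite}(a) is not sufficient.

\end{document}
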